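# A SHORT PROOF OF FINITE TERMINATION FOR LUCIDI'S LEAST TWO-NORM ALGORITHM, UNDER SHARP CONDITIONS ON ITS PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lucidi's algorithm applies $N_k$ sweeps of successive overrelaxation (SOR) to the dual of a perturbed linear program with parameter $\varepsilon_k$, where $\varepsilon_k\to0$ and $N_k\to\infty$. The main theorem of his 1986 report says that, for a solvable nondegenerate program, the positive dual variables determine the least 2-norm solution for all large $k$. As printed, the theorem is false, because it places no joint condition on $\varepsilon_k$ and $N_k$.

We give a short, self-contained proof when $\sum N_k\varepsilon_k=\infty$ and $N_k\varepsilon_k/\varepsilon_{k-1}\to\infty$. These are exactly the parameter sequences for which the theorem holds for all such programs, starting points and relaxation factors. Strict complementarity is not needed. Linear independence of the active constraints is needed only for the assertion about rank and for our stopping test.

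AMS (MOS) Subject Classifications: 90C05, 90C20

Key Words: Linear programming, Least-norm solution, SOR, Finite termination

## SIGNIFICANCE AND EXPLANATION

A cheap iteration, followed by one linear solve, can return the smallest solution of a solvable linear program exactly, provided that the perturbation is not removed too quickly. We determine how quickly it may be removed.

## 1. INTRODUCTION

Mangasarian and Meyer [3] and Mangasarian [4] showed that a small quadratic perturbation of a solvable linear program selects its least 2-norm solution. The dual of the perturbed problem is suited to SOR methods [5], [6]. Since the admissible size of the perturbation is unknown, the schemes of [2], [7] and [1] reduce it as the computation proceeds.

Theorem 3 of Lucidi [1] asserts that his scheme recovers the exact solution at every sufficiently late stage. It assumes solvability, linear independence of the active constraints, strict complementarity, $\varepsilon_k\to0$ and $N_k\to\infty$. Its proof combines a characterization of the least 2-norm solution with a convergence and identification theorem for SOR imported from [2]. The iteration threshold in the latter depends on the perturbation and on the starting point, but is used as if it depended on neither. This gap cannot be closed, since the assertion fails for a program in one variable. (All references to [1] are to the report. We have not seen the journal version.)

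We therefore do not prove the printed statement. We prove it for every pair of parameter sequences for which it is true, with weaker assumptions on the program. The argument is a dichotomy: one short sweep forces the correct answer, while long sweeps use up a nonnegative potential. It never requires convergence of the SOR iterates. The only outside facts used are the KKT conditions for linearly constrained convex programs and Carathéodory's theorem for cones (a nonnegative combination of finitely many vectors is a nonnegative combination of linearly independent ones among them).

Several ingredients are known, and we prove them where they are needed. Proposition 1a) is the perturbation result of [3], [4], and Proposition 2a) is the descent inequality of [5]. Proposition 2b) is an error bound in the manner of Hoffman [8] and Luo and Tseng [9]. Inexact solutions are viewed as exact ones for a perturbed right-hand side in [10]. Nonsummable parameters are familiar in hierarchical minimization [11], and the minimum in (7) is Huber's function [12] up to scaling and a constant. We have not found Proposition 3 or Theorems 2 and 3 in the literature.

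Section 2 fixes the problem, and Section 3 gives two properties of its least 2-norm solution. Section 4, on which the main theorem does not depend, rederives the optimality criterion of [1]. Section 5 contains the main theorem, the counterexample and a stopping test.

Throughout, $\|\cdot\|$ is the 2-norm, $t_+=\max\{t,0\}$, and $E$ is the identity matrix. Row $i$ of a matrix $G$ is $G_i$, and $G_S$ consists of the rows indexed by $S$. The orthogonal projector onto the null space of $G_S$ is $P_S$, with $P_\emptyset=E$. Thus $P_Sx=0$ means that $x$ is a linear combination of the $G_i^T$, $i\in S$.

## 2. PROBLEM FORMULATION

As in [1], let $A\in R^{m\times n}$ have no zero row. With $p=m+n$, write the program $\max\{c^Tx: Ax\le b,\ x\ge0\}$ as

$$\text{Max } c^Tx\quad\text{s.t. } Gx\le h,\qquad G=\begin{bmatrix}A\\-E\end{bmatrix},\quad h=\begin{bmatrix}b\\0\end{bmatrix}.\tag{1}$$

For $\varepsilon>0$, the perturbed program and its dual, in the variable $z=(u,v)\in R^p$, are

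$$\text{Min } \tfrac\varepsilon2\|x\|^2-c^Tx\quad\text{s.t. } Gx\le h,\tag{2}$$

$$\text{Min } f_\varepsilon(z):=\tfrac12\|c-G^Tz\|^2+\varepsilon h^Tz\quad\text{s.t. } z\ge0.\tag{3}$$

We assume $\|G_i\|=1$ for all $i$. Nothing is lost: dividing $(G_i,h_i)$ by $\|G_i\|$ and multiplying $z_i$ by $\|G_i\|$ commutes with the SOR iteration.

When (1) is solvable, let $\bar x$ be its least 2-norm solution, and put

$$\sigma:=h-G\bar x\ge0,\qquad I:=\{i:\sigma_i=0\}.$$

For given $\varepsilon$ and $z\ge0$, put

$$y:=c-\varepsilon\bar x-G^Tz,\qquad F(z):=\tfrac12\|y\|^2+\varepsilon\sigma^Tz\ge0 .$$

Expanding the square shows that $F-f_\varepsilon$ does not depend on $z$.

We say that $z\ge0$ **identifies** $\bar x$ if its support $S=\{i:z_i>0\}$ satisfies

$$S\subseteq I,\qquad P_Sc=0,\qquad P_S\bar x=0.\tag{4}$$

In that case $\bar x$ solves $G_Sx=h_S$ and lies in the row space of $G_S$. Hence it is the least 2-norm solution of this system.

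## 3. TWO PROPERTIES OF THE LEAST 2-NORM SOLUTION

**PROPOSITION 1.** Let (1) be solvable. There is an $\eta\in(0,1]$ such that the following hold for $0\le\varepsilon\le\eta$.

a) Some $z(\varepsilon)\ge0$ with support in $I$ satisfies $G^Tz(\varepsilon)=c-\varepsilon\bar x$.

b) If $\varepsilon>0$, $z\ge0$, $\sigma^Tz=0$ and $\|y\|\le\eta\varepsilon$, then $z$ identifies $\bar x$.

**PROOF.** a) The point $\bar x$ solves (1), and it minimizes $\frac12\|x\|^2$ subject to $Gx\le h$, $c^Tx\ge c^T\bar x$. The KKT conditions of these two problems give $z^*,\zeta\ge0$ with supports in $I$, and $\gamma\ge0$, such that $G^Tz^*=c$ and $G^T\zeta=\gamma c-\bar x$. Require $\eta\gamma\le1$ and take $z(\varepsilon)=(1-\varepsilon\gamma)z^*+\varepsilon\zeta$.

b) As $S$ ranges over all index sets, $\|P_Sc\|$ and $\|P_S\bar x\|$ take finitely many values. Require $\eta(\|\bar x\|+1)$ to be smaller than all the nonzero ones. Let $S$ be the support of $z$. Then $S\subseteq I$ because $\sigma^Tz=0$, and

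$$P_Sc=\varepsilon P_S\bar x+P_Sy .$$

The right side has norm at most $\eta(\|\bar x\|+1)$, so $P_Sc=0$. Consequently $\|P_S\bar x\|\le\|y\|/\varepsilon\le\eta$, so $P_S\bar x=0$. ∎

## 4. A CRITERION FOR THE PERTURBED PROGRAM

A point that solves both (1) and (2) equals $\bar x$, because $c^Tx$ is constant on the solution set of (1). This gives a quick proof of the criterion in [1, Theorem 2]. When the rows of $G_S$ are linearly independent, define $s\in R^p$ by

$$s_S:=(G_SG_S^T)^{-1}h_S,\qquad s_i:=0\quad(i\notin S).\tag{5}$$

Then $G^Ts$ is the least 2-norm solution of $G_Sx=h_S$.

**THEOREM 1 (Lucidi).** Let $x$ solve (2) and $z$ solve (3). Let $S$ index a maximal linearly independent set of rows active at $x$.

a) If $P_Sc=0$ and $z+\varepsilon s\ge0$, then (1) is solvable, $x=\bar x$, and $z+\varepsilon s$ solves the dual of (1).

b) If $x=\bar x$ and the active rows are linearly independent, then $P_Sc=0$ and $z+\varepsilon s$ is the unique solution $z^*$ of the dual of (1).

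**PROOF.** We have $\varepsilon x=c-G^Tz$, with $z$ supported on the active rows. So if $P_Sc=0$, then $P_Sx=0$, whence $x=G^Ts$ and $c=G^T(z+\varepsilon s)$. In a), this makes $z+\varepsilon s$ a KKT multiplier for (1) at $x$. In b), $c=G^Tz^*$ with $z^*$ supported in $S$. Hence $P_Sc=0$, and independence gives $z+\varepsilon s=z^*$. ∎

**REMARK 1.** The condition "$P_Sc=\gamma c$ with $\gamma<1$" of [1] implies $P_Sc=0$, as one sees by applying $P_S$. In b), the identity $z=z^*-\varepsilon s$ gives $\varepsilon\le\varepsilon^*:=\min\{z_i^*/s_i:s_i>0\}$. If $z_S^*>0$, it also shows that $z_S>0$ exactly when $\varepsilon<\varepsilon^*$.

## 5. FINITE TERMINATION OF THE ALGORITHM

Fix $\omega\in(0,2)$ and put $\kappa:=1/\omega-1/2>0$.

**SOR Sweep.** For $i=1,\dots,p$ in turn, replace $z_i$ by $\big(z_i-\omega\,\partial_if_\varepsilon(z)\big)_+$.

This is one iteration of the LPSOR algorithm of [1]. The last $n$ rows of $G$ are orthogonal, so their updates may equally be made simultaneously.

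Below, a *constant* depends only on $G,h,c,\omega$, and never on $\varepsilon$ or $z$.

**PROPOSITION 2.** Let (1) be solvable. There is a constant $C>0$ with the following property. Let $0<\varepsilon\le\eta$, let a sweep take $z\ge0$ to $z^+$ and $y$ to $y^+$, and put $d:=\|z^+-z\|$. Then:

a) $F(z)-F(z^+)\ge\kappa d^2$.

b) Each of $\|y^+\|$, $\|y\|$ and $|\sigma^T(z^+-z)|$ is at most $Cd$.

c) If $Cd<\varepsilon$, then $\sigma^Tz^+=0$.

**PROOF.** Put $\Delta:=z^+-z$, and let $q_i$ be the value of $\partial_iF$ just before coordinate $i$ is updated. The update rule gives $q_i+\Delta_i/\omega\ge0$, with equality if $z_i^+>0$.

a) If $z_i^+=0$, then $\Delta_i\le0$. So in either case $q_i\Delta_i\le-\Delta_i^2/\omega$, and update $i$ changes $F$ by $q_i\Delta_i+\frac12\Delta_i^2\le-\kappa\Delta_i^2$. Sum over $i$.

b) We have $\varepsilon\sigma_i-G_iy^+=\partial_iF(z^+)=q_i+\sum_{j\ge i}G_iG_j^T\Delta_j$. Therefore

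$$G_iy^+\le\varepsilon\sigma_i+e_i,\quad\text{with equality if } z_i^+>0,\tag{6}$$

where $e_i:=\Delta_i/\omega-\sum_{j\ge i}G_iG_j^T\Delta_j$. Note that $\|e\|$ is at most a constant times $d$.

By Proposition 1a), $y^+=G^T(z(\varepsilon)-z^+)$. Apply Carathéodory's theorem to the vectors $\operatorname{sign}(z(\varepsilon)_i-z_i^+)\,G_i^T$. It gives $y^+=G^Tw$, where the rows with $w_i\ne0$ are linearly independent and each nonzero $w_i$ has the sign of $z(\varepsilon)_i-z_i^+$. There are finitely many sets of rows, so $\|w\|\le H\|y^+\|$ for a constant $H$.

If $w_i>0$, then $z(\varepsilon)_i>0$, so $\sigma_i=0$. If $w_i<0$, then $z_i^+>0$, so (6) is an equality. In both cases $w_iG_iy^+\le w_ie_i$. Hence

$$\|y^+\|^2=w^TGy^+\le w^Te\le H\|y^+\|\,\|e\|.$$

This bounds $\|y^+\|$. The other two bounds follow from $y=y^++G^T\Delta$ and $|\sigma^T\Delta|\le\|\sigma\|d$.

c) If $z_i^+>0$ and $\sigma_i>0$, then (6) gives $\varepsilon=(G_iy^+-e_i)/\sigma_i$. By b), this is at most a constant times $d$. Enlarge $C$ accordingly. ∎

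Put $K:=2C^2/\kappa$. Our potential, which does not involve $\varepsilon$, is

$$\Phi(z):=\sigma^Tz+K\|c-G^Tz\|\ge0 .$$

**PROPOSITION 3.** Let (1) be solvable. There are constants $\alpha,\beta>0$ such that, if $0<\varepsilon\le\eta$ and $N\ge2\beta/\alpha$ sweeps take $z^{\rm in}\ge0$ to $z^{\rm out}$, then at least one of the following holds:

i) $z^{\rm out}$ identifies $\bar x$, and $\Phi(z^{\rm out})\le\beta\varepsilon$;

ii) $\Phi(z^{\rm out})\le\Phi(z^{\rm in})-\alpha N\varepsilon$.

**PROOF.** Put $\beta:=K(\|\bar x\|+K+1)$ and $\theta:=\max\{1,C/\sqrt{2\kappa}\}$. Fix $\delta>0$ with $C\theta\delta<\eta$.

*Case 1: some sweep has $d\le\delta\varepsilon$.* By Proposition 2b) and c), that sweep ends with $F\le\frac12(C\delta\varepsilon)^2$. Since $F\ge0$, Proposition 2a) gives $d\le\theta\delta\varepsilon$ for every later sweep. So the last sweep has $Cd<\eta\varepsilon$, and it ends with $\sigma^Tz^{\rm out}=0$ and $\|y\|\le\eta\varepsilon$. By Proposition 1b), $z^{\rm out}$ identifies $\bar x$. Also $\Phi(z^{\rm out})=K\|y+\varepsilon\bar x\|\le\beta\varepsilon$, so i) holds.

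*Case 2: every sweep has $d>\delta\varepsilon$.* Define

$$W(z):=\sigma^Tz+\min_{\mu\ge\varepsilon}\Big(\frac{\|y\|^2}{2\mu}+\frac{K^2\mu}{2}\Big).\tag{7}$$

The minimum is attained at $\mu=\max\{\varepsilon,\|y\|/K\}$, and it lies between $K\|y\|$ and $K\|y\|+K^2\varepsilon/2$. Hence $|W-\Phi|\le\beta\varepsilon$.

Consider one sweep $z\to z^+$, and let $\mu$ be the minimizer for $z$. By Proposition 2b), $0\le\mu-\varepsilon\le Cd/K$. Using the same $\mu$ to bound $W(z^+)$ from above, we obtain

$$\mu\big(W(z)-W(z^+)\big)\ \ge\ F(z)-F(z^+)+(\mu-\varepsilon)\,\sigma^T(z-z^+)\ \ge\ \kappa d^2-\frac{C^2d^2}{K}\ =\ \frac\kappa2d^2 .$$

Now $\mu\le(1/\delta+C/K)d$ and $d>\delta\varepsilon$. So each sweep lowers $W$ by at least $2\alpha\varepsilon$, where $\alpha:=\kappa\delta/\big(4(1/\delta+C/K)\big)$. Therefore

$$\Phi(z^{\rm out})\le\Phi(z^{\rm in})+2\beta\varepsilon-2\alpha N\varepsilon\le\Phi(z^{\rm in})-\alpha N\varepsilon .\qquad∎$$

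The algorithm of [1] uses preselected numbers $\varepsilon_k>0$ and positive integers $N_k$ with

$$\varepsilon_k\to0,\qquad N_k\to\infty.\tag{8}$$

**ALGORITHM I.** Choose $z^0\ge0$. For $k=1,2,\dots$, obtain $z^k$ from $z^{k-1}$ by $N_k$ sweeps with $\varepsilon=\varepsilon_k$.

Let $S_k$ be the support of $z^k$. Up to the order and nonzero scaling of its rows, $G_{S_k}$ is the matrix $B^k$ of [1]. The two conditions missing from [1] are

$$\sum_kN_k\varepsilon_k=\infty,\tag{9}$$

$$N_k\varepsilon_k/\varepsilon_{k-1}\to\infty.\tag{10}$$

Given (8), both hold if $\inf_kN_k\varepsilon_k>0$. They also hold if $\varepsilon_k=1/k$, however slowly $N_k$ grows.

**THEOREM 2 (main theorem).** Assume that (1) is solvable and that (8) and (9) hold. Then:

a) $z^k$ identifies $\bar x$ for infinitely many $k$, and for all large $k$ if (10) also holds. For each such $k$, $\bar x$ is the least 2-norm solution of $G_{S_k}x=h_{S_k}$.

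b) If the rows active at $\bar x$ are linearly independent, then for each such $k$ the matrix $G_{S_k}$ has full row rank and

$$\bar x=G_{S_k}^T\big(G_{S_k}G_{S_k}^T\big)^{-1}h_{S_k}.$$

If strict complementarity holds as well, then $S_k=I$.

**PROOF.** a) By (8), Proposition 3 applies at every late stage. If ii) held at every late stage, (9) would make $\Phi(z^k)$ negative. So i) holds infinitely often.

Under (10), we have $\alpha N_k\varepsilon_k>\beta\varepsilon_{k-1}$ for large $k$. Then i) at stage $k-1$ excludes ii) at stage $k$, which would give $\Phi(z^k)\le\beta\varepsilon_{k-1}-\alpha N_k\varepsilon_k<0$. By induction, i) holds at all late stages.

b) The rank and the formula follow from (4). Under strict complementarity, the unique representation of $c$ by the rows in $I$ uses all of them. So $P_{S_k}c=0$ forces $S_k=I$. ∎

**REMARK 2.** Suppose that $\bar x$ is the only solution of (1), that the active rows are independent, and that (4) holds. Then $S=I$ and $G_I$ is square and nonsingular. Otherwise some $\xi\ne0$ would satisfy $G_S\xi=0$ and $G_I\xi\le0$, hence $c^T\xi=0$, and $\bar x+t\xi$ would be optimal for small $t>0$. Thus [1, Theorem 4] also holds under (8)–(10).

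Neither of the two conditions can be weakened.

**THEOREM 3.** Let $\omega=1$, let (8) hold, and suppose that (9) or (10) fails. There are a starting point and a program (1), with a unique solution, independent active rows and strict complementarity, for which $G_{S_k}G_{S_k}^T$ is singular and $G_{S_k}x=h_{S_k}$ is inconsistent for infinitely many $k$. If (9) fails, this can be arranged for every $k$.

**PROOF.** Put $a:=2\max_k\varepsilon_k$. For $\tau>0$ consider

$$\text{Max } 2ax\quad\text{s.t. } x\le1+\tau,\quad x\le1,\quad x\ge0 .$$

The solution is $\bar x=1$. Only the second constraint is active, and its multiplier is $2a>0$. Start from $z^0=(u_1,u_2,v)=(a,a,0)$. A sweep performs, in order,

$$u_1\leftarrow(2a-u_2+v-(1+\tau)\varepsilon)_+,\qquad u_2\leftarrow(2a-u_1+v-\varepsilon)_+,\qquad v\leftarrow(u_1+u_2-2a)_+ .$$

Put $t:=2a-u_2$. If $v=0$ and $t\le a$, the sweep gives

$$t^+=\max\{\varepsilon,\,t-\tau\varepsilon\}\le a,\qquad u_1^+=t^+-\varepsilon,\qquad v^+=0 .$$

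By induction, $u_2^k>0$, $v^k=0$ and $u_1^k=t_k-\varepsilon_k$ for $k\ge1$, where

$$t_0=a,\qquad t_k=\max\{\varepsilon_k,\ t_{k-1}-\tau N_k\varepsilon_k\}.$$

Whenever $t_k>\varepsilon_k$, we have $G_{S_k}=(1,1)^T$, and the system reads $x=1+\tau$, $x=1$.

If (9) fails, choose $\tau$ with $\tau\sum N_k\varepsilon_k<a/2$. Then $t_k>a/2\ge\varepsilon_k$ for every $k$.

If (10) fails, there is an $M>0$ with $N_k\varepsilon_k\le M\varepsilon_{k-1}$ for infinitely many $k$. Choose $\tau=1/(2M)$. For all large such $k$,

$$t_k\ge\varepsilon_{k-1}-\tau N_k\varepsilon_k\ge\frac{N_k\varepsilon_k}{2M}>\varepsilon_k .\qquad∎$$

For instance, $\varepsilon_k=2^{-k}$, $N_k=k$, $a=1$ and $\tau=1/5$ meet all the hypotheses of [1, Theorem 3], and its conclusion fails at every stage.

Finally, we add a test that recognizes the solution. Condition (10) is not needed for it.

**ALGORITHM II**

Step 0: Choose $z^0\ge0$ and set $k=1$.

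Step 1: Compute $z^k$ as in Algorithm I and set $S=S_k$. If the rows of $G_S$ are dependent, go to Step 4.

Step 2: Compute $s$ from (5) and set $x=G^Ts$. Set $\lambda_S=(G_SG_S^T)^{-1}G_Sc$, and $\lambda_i=0$ for $i\notin S$.

Step 3: If $Gx\le h$, $G^T\lambda=c$, $\lambda\ge0$ and $\lambda\ge\varepsilon_ks$, stop.

Step 4: Increase $k$ by one and return to Step 1.

**COROLLARY 1.** If Algorithm II stops, then $x=\bar x$ and $\lambda$ solves the dual of (1). It does stop if (1) is solvable, the rows active at $\bar x$ are linearly independent, and (8) and (9) hold.

**PROOF.** On stopping, $\lambda$ and $\lambda-\varepsilon_ks$ are KKT multipliers at $x$ for (1) and (2) respectively. So $x$ solves both problems, and $x=\bar x$.

Under the stated assumptions, Theorem 2 gives a $k$ with $\varepsilon_k\le\eta$ for which $z^k$ identifies $\bar x$. At that stage $x=\bar x$ and $G^T\lambda=c$. By independence and Proposition 1a), $\lambda=z(0)\ge0$ and $\lambda-\varepsilon_ks=z(\varepsilon_k)\ge0$. So the test of Step 3 is passed. ∎
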